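# Explainable Boosting Machines under Exact Concurvity

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainable boosting machines (EBMs) describe a regression function by one curve per feature. Fang, Tan, Pipping-Gamón and Hooker (2026) attach confidence intervals to these curves, assuming that different features induce well-separated kernels. We ask what their leave-one-out algorithm does when this fails completely, so that a nonconstant function of one feature may equal a function of the others.

We show that the algorithm still converges and that its limit gives valid intervals, uniformly over designs with joint density at most $c$ and marginal densities bounded below. The key is a sup-norm bound for additive least squares that needs no spectral gap. Concurvity has two prices. The worst-case bias constant is $\Theta(c)$ for two features but $e^{\Theta(c)}$ for three or more. With $m$ bins, Boulevard averaging can also need $e^{\Omega(m)}$ rounds. A constant step with frozen kernels needs only $O(m\log n)$.

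## 1 Introduction

An EBM (Lou et al., 2012) fits an additive model $\beta+\sum_{k=1}^p f_k(x_k)$ with trees that each use a single feature. Users read the fitted curves one at a time, so each curve needs its own error bars. Fang et al. (2026) obtain these through Boulevard regularization (Zhou and Hooker, 2022; Fang et al., 2025), which averages the trees. The limit is a linear smoother built from one kernel $K_k$ per feature.

Their theory needs the features to be well separated. The weaker of their two conditions, Assumption 4.9, asks that $(p-1)\|K_kK_l\|<1$ on centered vectors for $k\ne l$. It fails on one of their own datasets. Similar requirements are standard for additive components. Stone (1985) and Ferrere et al. (2026) bound the joint density away from zero. Wahl (2014) assumes a positive angle between the component spaces, and van de Geer and Muro (2014) assume incoherence.

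A simple design defeats all of these conditions. Let

$$(X_1,X_2)\ \text{ be uniform on }\ [0,\tfrac12)^2\cup[\tfrac12,1]^2. \tag{1}$$

The marginals are uniform and the density is at most 2. Yet $1\{X_1\ge\frac12\}=1\{X_2\ge\frac12\}$, which is *exact concurvity* (Buja et al., 1989). Least squares on a histogram cut at $\frac12$ cannot tell which feature causes a step there. An average of trees may do better, because some of its leaves straddle the cut. This suggests our question: *what does the leave-one-out EBM do under exact concurvity, and can its intervals be trusted?*

**Our contributions.** We allow the joint density to vanish on an arbitrary measurable set.

- **Asymptotic Theory.** With $m$ bins, each fitted curve has bias $O(1/m)$ in sup-norm and variance of order $m/n$. We determine how the bias constant grows with the density bound: linearly for two features and exponentially for three or more.
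- **Frequentist Inference.** We prove a Berry–Esseen bound that is uniform over designs, signals and query points. It gives asymptotically exact intervals under undersmoothing, and conservative intervals of length $O(n^{-1/3})$ without it.
- **Computational Efficiency.** On design (1), Boulevard averaging keeps a constant error for $e^{\Omega(m)}$ rounds. A small modification reaches the same limit in $O(m\log n)$ rounds, which is optimal up to the logarithm among damped updates.

## 2 Setup and Notation

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\in[0,1]^p$, where $p\ge2$ is fixed.

**Assumption 2.1 (Model).** $Y=\beta+\sum_k f_k(X_k)+\epsilon$, where each $f_k$ is $L$-Lipschitz and $\mathbb Ef_k(X_k)=0$. The error is sub-Gaussian and independent of $X$, with mean zero and variance $\sigma^2>0$. The joint density satisfies $\mu\le c_2$, and every marginal density is at least $c_1>0$ on $[0,1]$.

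Split $[0,1]$ into $m$ equal bins. A *bin function* is constant on each bin. A tree is a partition into leaves made of consecutive bins. Its smoother $S$ maps a vector in $\mathbb R^n$ to the function given by the leaf means.

**Assumption 2.2 (Trees).** Trees for feature $k$ are drawn independently from a law $\mathcal Q_k$, independently of the data. Every leaf has at most $\ell$ bins. Any two adjacent bins share a leaf with probability at least $\tau>0$.

For example, toss a coin between the partitions $\{1,2\},\{3,4\},\dots$ and $\{1\},\{2,3\},\dots$. This *staggered pair* has $\ell=2$ and $\tau=\frac12$.

**Notation.** Let $K_k=\mathbb E_{\mathcal Q_k}S$. We identify functions with their sample values when convenient. We write $\mathbb P_n$ for the sample mean, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the associated inner product and norm, and $h^c=h-\mathbb P_nh$. For a tuple $g=(g_1,\dots,g_p)$, let $\Sigma g(x)=\sum_kg_k(x_k)$. Let $\operatorname{osc}h=\max h-\min h$ and

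$$\kappa=\frac{c_2}{c_1},\qquad N=\lceil2\kappa\rceil,\qquad \chi=\frac{8c_2}{c_1^2},\qquad C_0=\frac{16}{\tau c_1},\qquad C_1=\frac{54\kappa C_0}{c_1}.$$

A generic constant $C$ depends only on $p,c_1,c_2,\ell,\tau,L$ and the error law.

## 3 Algorithms

Start from $f_{0,k}=0$ and update all features in parallel:

$$f_{b,k}=(1-\alpha_b)f_{b-1,k}+\alpha_bS_{b,k}\Big(y^c-\sum_{l\ne k}f_{b-1,l}\Big),\qquad b=1,\dots,B. \tag{2}$$

**Algorithm A (leave-one-out Boulevard).** Take $\alpha_b=1/b$ and draw a fresh tree $S_{b,k}$ from $\mathcal Q_k$.

**Algorithm B (frozen kernels).** Take $\alpha_b=1/p$ and $S_{b,k}=K_k$. With the staggered pair, a round costs $2p$ tree fits.

**Comparison to the original algorithm.** Algorithm A is Algorithm 2 of Fang et al. (2026) without subsampling or clipping. Centering is then automatic, because trees preserve sample means. Their pseudocode doubles the output; we follow their text and their Theorem 4.12, which do not.

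## 4 Theory

Our bounds are deterministic once the covariates pass three tests. For a tuple $g$ of bin functions, let $\mathcal D(g_k)$ be the sum of squared differences between adjacent bins, and put

$$Q(g)=\mathbb E(\Sigma g)^2+\frac1m\sum_k\mathcal D(g_k).$$

Define $Q_n$ in the same way with $\mathbb P_n$ in place of $\mathbb E$.

**Definition 4.1.** The sample is *regular* if:

- (R1) every bin has frequency at least $c_1/(2m)$ and at most twice its probability;
- (R2) every pair of bins from different features has joint frequency at most $2c_2/m^2$;
- (R3) $Q(g)\le2Q_n(g)$ for all $g$.

**Lemma 4.2.** The sample is regular with probability at least $1-Cm^2e^{-n/(Cm^2)}$.

**Convergence.** Both algorithms have the same limit, with no separation between the kernels.

**Theorem 4.3.** On a regular sample, exactly one tuple of sample-centered bin functions solves

$$\hat f_k=K_k\Big(y^c-\sum_{l\ne k}\hat f_l\Big),\qquad k=1,\dots,p. \tag{3}$$

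Algorithm A converges to it almost surely. With $\gamma=(1+pC_1m)^{-1}$, Algorithm B satisfies

$$\|f_{B,k}-\hat f_k\|_\infty\le\sqrt{C_1m}\;e^{-\gamma B/p}\,\|y\|_n .$$

**Stability.** The limit is linear in the response, say $\hat f_k(x)=r_k(x)^\top y$. Conditioning on the covariates, put

$$\operatorname{bias}_k(x)=\mathbb E[\hat f_k(x)\mid x_1,\dots,x_n]-f_k^c(x).$$

The system (3) can have eigenvalues of order $1/m$, so bounding its inverse does not give the right bias. Our main result avoids that loss.

**Theorem 4.4 (Sup-norm stability).** On a regular sample, for all $k$ and $x$,

$$\|r_k(x)\|_1\le\Gamma,\qquad|\operatorname{bias}_k(x)|\le(1+p\Gamma)\frac{\ell L}{m}.$$

Here $\Gamma=64\chi$ if $p=2$, and $\Gamma=3\cdot2^{13}\sqrt{C_0}\,\chi p^6(32p^2)^{p(N+1)}$ if $p\ge3$.

The proof is a rounding argument. If large components nearly cancel, the density bound forces each to cluster around a few values. A suitable rescaling puts all these values near integers. The normal equations then force the rounded components to cancel *exactly*, and overlapping leaves allow this only for constants.

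The argument also applies without trees. Suppose the joint law of $p$ discrete variables is at most $c$ times the product of its marginals. Then the least squares projection onto additive functions has sup-norm at most $e^{O(cp\log p)}$, whatever the number of levels (Remark D.2).

**A Central Limit Theorem.** Unlike the bias constant, the variance bound is linear in $c_2$ for every $p$.

**Theorem 4.5 (Asymptotic normality).** On a regular sample with $m\ge C$,

$$\frac{m}{Cn}\le\|r_k(x)\|_2^2\le\frac{C_1m}{n},\qquad\|r_k(x)\|_\infty\le\frac{pC_1m}{n}.$$

If $n^{1/3}\le m\le\sqrt n/\log n$, then for all $k$ and $x$,

$$\sup_z\left|\mathbb P\left(\frac{\hat f_k(x)-f_k(x)}{\sigma\|r_k(x)\|_2}\le z\right)-\Phi(z)\right|\le C\sqrt{\frac n{m^3}},$$

however the ratio is defined on irregular samples.

**The two prices of concurvity.** In the next two theorems, $m\to\infty$ through multiples of a fixed integer with $m\le\sqrt n/\log n$. The conclusions hold with probability tending to one.

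**Theorem 4.6 (Two features versus three).** Fix $\ell,\tau$ and an integer $\nu\ge2$. There are designs with uniform marginals such that, for any tree laws satisfying Assumption 2.2, some $L$-Lipschitz components (depending on $m$) give:

- (a) for $p=2$ and $\mu\le\nu$, $\ \|\operatorname{bias}_1\|_\infty\ge(\nu-1)L/(7m)$;
- (b) for $p\ge3$ and $\mu\le5\nu$, $\ \|\operatorname{bias}_2\|_\infty\ge2^{\nu-4}L/m$, although $f_2=0$.

Together with Theorem 4.4, this determines the worst-case constant in front of $L/m$ as $c_2\to\infty$. It is $\Theta(c_2)$ for $p=2$ and $e^{\Theta(c_2)}$ for each $p\ge3$.

**Theorem 4.7 (Rounds).** Take design (1) with $f_1(x)=x-\frac12$ and $f_2=0$. Run (2) with any deterministic $\alpha_b\in[0,1]$. Let each $S_{b,k}$ be any average of trees with leaves of at most $\ell$ bins, chosen independently of the errors. Let $g_{B,k}$ be the mean of $f_{B,k}$ over the errors. Then

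$$\sum_{b\le B}\alpha_b\le\frac m{200\ell}\quad\Longrightarrow\quad\|g_{B,1}-f_1^c\|_n+\|g_{B,2}\|_n\ge\frac18 .$$

Every such schedule therefore needs $\Omega(m)$ rounds. Algorithm A keeps a constant error for all $B\le e^{m/(200\ell)-1}$. At the recommended resolution $m\asymp n^{1/3}$, this is $e^{\Omega(n^{1/3})}$ rounds.

## 5 Inference and Computation

Let $\hat\sigma^2=\|y^c-\Sigma\hat f\|_n^2$. Appendix E shows that it is consistent.

**Confidence Intervals.** If $m/n^{1/3}\to\infty$ and $m\le\sqrt n/\log n$, Theorem 4.5 shows that

$$\hat f_k(x)\pm z_{1-\alpha/2}\,\hat\sigma\|r_k(x)\|_2$$

has coverage tending to $1-\alpha$, uniformly over Assumption 2.1.

When $m\asymp n^{1/3}$, Theorem 4.6 shows that the bias can be comparable to the standard error. We then use the bias-aware construction of Donoho (1994). The weights $r_i$ in $r_k(x)$ sum to zero, so $\operatorname{bias}_k(x)=\sum_l\int_0^1f_l'R_l$, where

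$$R_l(u)=\sum_ir_i1\{x_{il}>u\}-1\{l=k\}\big(1\{x>u\}-\mathbb P_n(X_k>u)\big).$$

The largest possible bias is thus $L\sum_l\|R_l\|_{L^1}$, which is $O(1/m)$ by Theorem 4.4. For known $L$, adding it to the half-width gives coverage at least $1-\alpha-o(1)$ and length $O_P(n^{-1/3})$. This correction is computed from the observed design and does not use the worst-case constant $\Gamma$.

**Binning.** Let $Z_k$ assign samples to bins. As in Fang et al. (2026), $K_k=Z_kH_kZ_k^\top$ for a symmetric $m\times m$ matrix $H_k$. Put $Z=(Z_1,\dots,Z_p)$ and $H=\operatorname{diag}(H_k)$. Let $\mathbf C=Z^\top(I-\mathbf1\mathbf1^\top/n)Z$, and obtain $\mathbf C^\circ$ by zeroing its diagonal blocks.

By (3), the fitted bin values are $\mathbf MZ^\top y^c$ with $\mathbf M=(I+H\mathbf C^\circ)^{-1}H$. The numbers $\|r_k(x)\|_2^2$ are the diagonal entries of $\mathbf M\mathbf C\mathbf M^\top$. Given $H$, all of this takes $O(np^2+p^3m^3)$ time.

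**Practical Guidance.** The intervals describe the fixed point, from which a Boulevard iterate may be far. One should center them at the output of this linear solve, or run Algorithm B for $Cm\log n$ rounds.

## 6 Examples

The designs behind Theorem 4.6 have a common form. Draw one label per feature. For each feature, partition $[0,1]$ into classes whose lengths equal the label probabilities. Given the labels, draw the features independently and uniformly from their classes. The marginals are then uniform. Let $e_k(x)$ be the label of the class containing $x$.

**Blocks.** Let $p=2$ and give both features the same label, uniform on $\{1,\dots,\nu\}$. Use consecutive intervals as classes. The density is $\nu$ on its support, and $\nu=2$ gives (1).

**Doubling.** Let $p=3$ and use the labels $0,\pm1,\pm2,\pm4,\dots,\pm2^{\nu-1}$. With probability $1-\varepsilon$, draw uniformly from the $6\nu$ triples that are permutations of $(a,-a,0)$ with $a>0$. Otherwise draw uniformly from all label triples with sum zero. As $\varepsilon\to0$, the maximal density tends to

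$$\frac{1/(6\nu)}{(1/3)\,(3\nu)^{-2}}=4.5\,\nu .$$

Fix a rational $\varepsilon>0$ for which it is at most $5\nu$.

For feature 1, cut each of the classes $\pm1$ into $M$ equal pieces, and let these alternate inside one interval $I$. All other classes are intervals. For $p>3$, add features whose only label is 0.

Here $\Sigma e=0$ almost surely, so adding $e$ to the components leaves the data unchanged. If the true $f_1$ is the square wave $-e_11_I$, adding $e$ removes its $2M$ jumps and creates only $O(\nu)$ new ones. For large $M$ the EBM prefers this explanation. It then gives an irrelevant feature an effect about $2^{\nu-1}$ times the size of the entire signal.

## 7 Conclusion

The leave-one-out EBM needs no separation between features to converge or to support inference. Concurvity instead affects the bias constant and the number of rounds. The exponential number of rounds comes from the $1/b$ schedule and is easy to remove.

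Our results concern fixed $p$ and tree structures that ignore the response. We do not treat subsampling or clipping, and we report no experiments. The doubling example needs very many bins, so it shows sharpness rather than typical behavior. Extending Theorem 4.4 to interaction terms remains open.

## A Additional Literature

**Backfitting.** Buja et al. (1989) characterize when systems such as (3) have a unique solution. Viewing backfitting as a projection in an enlarged space, as we do in Appendix C, is an idea of Mammen et al. (1999). That $1/b$ steps are slow under weak curvature is well known (Nemirovski et al., 2009).

**Sup-norm bounds.** Huang (2003) derives pointwise inference from sup-norm stability of spline projections, under two-sided density bounds. Stewart (1989) bounds weighted projections uniformly over the weights, with a constant that depends on the design matrix and hence here on $m$. Lemma B.1 and its proof adapt Lemma 3.1 of Kwok et al. (2013). We have not seen the rounding argument of Appendix D elsewhere.

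## B Regular Samples

Let $\mathcal E_k(h)=\mathbb E\operatorname{Var}(h(X_k)\mid X_{-k})$. Note that $\mathcal E_k(g_k)\le\mathbb E(\Sigma g)^2$ for any tuple $g$.

**Lemma B.1 (Few levels).** For every bin function $h$, there is a set $W$ of points $\min h=w_0\le\dots\le w_N=\max h$ with

$$\mathbb E\operatorname{dist}(h(X_k),W)^2\le2\mathcal E_k(h).$$

*Proof.* The operator $T=\mathbb E[\,\cdot\mid X_{-k}]$ on $L^2(X_k)$ has squared Hilbert–Schmidt norm

$$\int\frac{\mu^2}{\mu_k\,\mu_{-k}}\le\kappa\int\frac{\mu}{\mu_{-k}}\le\kappa,$$

where $\mu_k$ and $\mu_{-k}$ are the marginal densities. Also $\mathcal E_k(\phi)=\|\phi\|^2-\|T\phi\|^2$. Hence any $N$ nonzero functions with disjoint supports satisfy

$$\sum_j\mathcal E_k(\phi_j)/\|\phi_j\|^2\ge N-\kappa\ge N/2. \tag{4}$$

Fix $a>2\mathcal E_k(h)$ and write $\psi_j(u)=\min(u-w_{j-1},w_j-u)_+$. Choose $w_j\in[w_{j-1},\max h]$ successively, as the smallest value with $\|\psi_j\circ h\|^2=a/N$. If there is none, take $w_j=\max h$; by continuity the squared norm is then below $a/N$.

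Suppose $w_N<\max h$. Then all $N$ squared norms equal $a/N$, and (4) gives $\sum_j\mathcal E_k(\psi_j\circ h)\ge a/2>\mathcal E_k(h)$. But

$$\sum_j(\psi_j(u)-\psi_j(u'))^2\le(u-u')^2,$$

and $\mathcal E_k(\phi)=\frac12\mathbb E(\phi(X_k)-\phi(X_k'))^2$ for a copy $X_k'$ that is conditionally independent given $X_{-k}$. These give $\sum_j\mathcal E_k(\psi_j\circ h)\le\mathcal E_k(h)$, a contradiction.

So $w_N=\max h$, and $\mathbb E\operatorname{dist}(h,W)^2=\sum_j\|\psi_j\circ h\|^2\le a$. Let $a\downarrow2\mathcal E_k(h)$ and use compactness. ∎

**Lemma B.2.** Every tuple of bin functions satisfies $(\operatorname{osc}g_k)^2\le54\kappa\,mQ(g)/c_1$.

*Proof.* Apply Lemma B.1 to $g_k$, and consider a gap of length $\Delta_j=w_j-w_{j-1}>0$. If some bin has its value in the middle third of the gap, that bin contributes at least $c_1\Delta_j^2/(9m)$ to $\mathbb E\operatorname{dist}(g_k,W)^2$. Otherwise a step between adjacent bins jumps over the middle third. The square of a step is at least the sum of the squared lengths it jumps over. Therefore

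$$\sum_j\Delta_j^2\le9\big(2m\mathcal E_k(g_k)/c_1+\mathcal D(g_k)\big)\le18mQ(g)/c_1 .$$

Finally, $(\operatorname{osc}g_k)^2\le N\sum_j\Delta_j^2$ and $N\le3\kappa$. ∎

*Proof of Lemma 4.2.* Binomial Chernoff bounds and a union bound handle (R1) and (R2). By Lemma B.2,

$$\|\Sigma g\|_\infty\le|\mathbb E\Sigma g|+\sum_k\operatorname{osc}g_k\le C\sqrt{mQ(g)}.$$

Factor out the null space of $Q$, on which $Q_n$ also vanishes, and choose coordinates in which $Q$ is the identity. Then $Q_n$ is an average of $n$ i.i.d. positive semidefinite matrices with mean $I$, dimension $d\le pm$ and norm at most $R=Cm$. For such an average, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\lambda_{\min}\le\frac12)\le de^{-n/(8R)}$. This handles (R3). ∎

## C Finite Sample Convergence

From now on the sample is regular, unless stated otherwise.

### C.1 The fixed point is a projection

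Draw a uniform index $i\le n$ and, independently, trees $\omega_k\sim\mathcal Q_k$ with smoothers $S_k$. Write $\tilde{\mathbb P}$, $\tilde{\mathbb E}$ and $\|\cdot\|_*$ for probability, expectation and the $L^2$ norm on this finite space. Let $\Lambda_k$ consist of $\omega_k$ and its leaf containing $x_{ik}$. Put $P_k=\tilde{\mathbb E}[\,\cdot\mid\Lambda_k]$. By (R1) and (R2),

$$\tilde{\mathbb P}(\Lambda_k=a,\Lambda_l=a')\le\chi\,\tilde{\mathbb P}(\Lambda_k=a)\,\tilde{\mathbb P}(\Lambda_l=a'),\qquad k\ne l. \tag{5}$$

A function $t_k$ of $\Lambda_k$ assigns leaf values to every tree. Averaging over $\omega_k$ gives a bin function $\bar t_k$. Since the trees are independent,

$$\|\Sigma t\|_*^2=\|\Sigma\bar t\|_n^2+\sum_k\|t_k-\bar t_k\|_*^2,\qquad P_k\Sigma t=t_k+S_k\sum_{l\ne k}\bar t_l. \tag{6}$$

**Lemma C.1.** For every tuple $t$,

$$Q(\bar t)\le C_0\|\Sigma t\|_*^2,\qquad(\operatorname{osc}\bar t_k)^2\le C_1m\|\Sigma t\|_*^2 .$$

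If $\Sigma t=0$, then every $t_k$ is constant.

*Proof.* Let $v_j$ be the variance over $\omega_k$ of the value of $t_k$ on bin $j$. The values on bins $j$ and $j+1$ agree with probability at least $\tau$. Hence $\tau(\bar t_{k,j+1}-\bar t_{k,j})^2\le2(v_j+v_{j+1})$. Summing and using (R1),

$$\frac{\mathcal D(\bar t_k)}m\le\frac4{\tau m}\sum_jv_j\le\frac8{\tau c_1}\|t_k-\bar t_k\|_*^2.$$

The first bound now follows from (6) and (R3), and the second from Lemma B.2. If $\Sigma t=0$, then $t_k=\bar t_k$ by (6), and its oscillation is zero. ∎

So every $F$ on this space has a unique *fit*: the tuple $t$ with $\tilde{\mathbb E}t_k=0$ that minimizes $\|F-\Sigma t\|_*$. After adding $\tilde{\mathbb E}F$ to $t_1$, which changes no oscillation, the fit satisfies

$$P_k(\Sigma t-F)=0\quad\text{for all }k. \tag{7}$$

Let $t^*$ be the fit to $y^c$. By (6), $t_k^*=S_k(y^c-\sum_{l\ne k}\bar t^*_l)$. Thus $\bar t^*$ solves (3).

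### C.2 Proof of Theorem 4.3

On centered tuples, define $(Gt)_k=P_k\Sigma t$. This operator is self-adjoint, with quadratic form $\|\Sigma t\|_*^2\le p\sum_k\|t_k\|_*^2$. By (6) and Lemma C.1,

$$\sum_k\|t_k\|_*^2=\sum_k\|\bar t_k\|_n^2+\sum_k\|t_k-\bar t_k\|_*^2\le\gamma^{-1}\|\Sigma t\|_*^2 .$$

So the spectrum of $G$ lies in $[\gamma,p]$.

**Uniqueness.** On centered bin functions, put $(Ag)_k=g_k+K_k\sum_{l\ne k}g_l$. Suppose $Ag=\lambda g$ with $g\ne0$ and $\lambda\in\mathbb C\setminus\{1\}$. Then $t_k=(\lambda-1)^{-1}S_k\sum_{l\ne k}g_l$ satisfies $\bar t=g$ and $Gt=\lambda t$. All eigenvalues of $A$ are therefore positive, and (3) has only one solution.

**Algorithm A.** Condition on the data. The error $d_b=f_b-\hat f$ satisfies $d_b=d_{b-1}-\xi_b/b$, where $\xi_b$ has conditional mean $Ad_{b-1}$ and $|\xi_b|=O(1+|d_{b-1}|)$. The matrix $\Pi=\int_0^\infty e^{-sA^\top}e^{-sA}ds$ is positive definite, and $\Pi A+A^\top\Pi=I$. So $V_b=d_b^\top\Pi d_b$ obeys

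$$\mathbb E[V_b\mid\text{past}]\le V_{b-1}+O(b^{-2})(1+V_{b-1})-|d_{b-1}|^2/b .$$

For a nonnegative process of this form, the theorem of Robbins and Siegmund (1971) says that almost surely $V_b$ converges and the subtracted terms are summable. Since $\sum1/b=\infty$, the limit is zero.

**Algorithm B.** Its iterates are $\bar t_b$, where $t_0=0$ and $t_b-t^*=(I-G/p)(t_{b-1}-t^*)$. Hence $\|\Sigma(t_B-t^*)\|_*\le e^{-\gamma B/p}\|y\|_n$. Apply Lemma C.1, noting that a centered function is bounded by its oscillation. ∎

## D Sup-Norm Stability

We show that if $|F|\le1$ and $t$ satisfies (7), then

$$\operatorname{osc}t_k\le\Gamma\quad\text{for all }k. \tag{8}$$

### D.1 Any number of features

**Proposition D.1 (Rounding).** Assume (5), (7) and $|F|\le1$. Suppose there are sets $W_k$ of at most $N+1$ reals with $\tilde{\mathbb E}\operatorname{dist}(t_k,W_k)\le a$, where $a\ge1$. Then there are $\theta>0$ and integer-valued functions $s_k$ of $\Lambda_k$ such that

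$$\Sigma s=0,\qquad|\theta t_k-s_k|\le\tfrac12,\qquad\theta^{-1}\le2^{13}a\chi p^6(32p^2)^{p(N+1)}.$$

*Proof.* Put $\eta=(2^{13}\chi p^6)^{-1}$, $R=32p^2$ and $d=p(N+1)$.

*Step 1: choose the scale.* Dirichlet's theorem says that for any $d$ reals, multiplication by some integer $1\le q\le R^d$ brings all of them within $1/R$ of integers. Apply it to the numbers $\eta w/(aR^d)$ for $w\in\bigcup_kW_k$, and set $\theta=q\eta/(aR^d)$. Then $\theta\le\eta/a$, and $\theta^{-1}$ obeys the stated bound.

Write $\theta t_k=s_k+\delta_k$, with $s_k$ a nearest integer, and let $\rho_k=\theta\operatorname{dist}(t_k,W_k)$. Then

$$|\delta_k|\le\min\{\tfrac12,\ R^{-1}+\rho_k\},\qquad\tilde{\mathbb E}\rho_k\le\eta,\qquad|\theta F|\le\eta .$$

The sum $\zeta=\Sigma s$ is integer-valued, so $\tilde{\mathbb E}|\zeta|\le\tilde{\mathbb E}\zeta^2$. It remains to show that $\zeta=0$.

*Step 2: two large rounding errors rarely coincide.* By (5), $|P_k\delta_l|\le R^{-1}+\chi\eta$ for $l\ne k$. So (7) gives

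$$|P_k\zeta+\delta_k|=\Big|P_k(\theta F)-\sum_{l\ne k}P_k\delta_l\Big|\le p(R^{-1}+\chi\eta)\le\frac1{16p}.$$

Let $U_k=\{|\delta_k|>1/(8p)\}$. On $U_k$, both $\rho_k$ and $|P_k\zeta|$ exceed $1/(16p)$. Markov's inequality gives the two bounds

$$\tilde{\mathbb P}(U_k)\le16p\eta,\qquad\tilde{\mathbb P}(U_k)\le16p\,\tilde{\mathbb E}\zeta^2 .$$

Let $U=\bigcup_{k<l}(U_k\cap U_l)$. Using (5), with one bound for each factor,

$$\tilde{\mathbb P}(U)\le128\chi p^4\eta\,\tilde{\mathbb E}\zeta^2=\frac{\tilde{\mathbb E}\zeta^2}{64p^2}.$$

*Step 3: test the normal equations against $\zeta$.* Outside $U$ we have $|\theta F-\Sigma\delta|\le\eta+\frac12+\frac18\le\frac34$. Everywhere, this quantity is at most $p$. Since $\zeta$ is additive, (7) makes it orthogonal to $\theta(\Sigma t-F)=\zeta+\Sigma\delta-\theta F$. Therefore

$$\tilde{\mathbb E}\zeta^2=\tilde{\mathbb E}[\zeta(\theta F-\Sigma\delta)]\le\tfrac34\tilde{\mathbb E}|\zeta|+p\sqrt{\tilde{\mathbb P}(U)\,\tilde{\mathbb E}\zeta^2}\le\tfrac78\,\tilde{\mathbb E}\zeta^2 .$$

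Hence $\zeta=0$. ∎

To deduce (8), note that $\|\Sigma t\|_*\le1$. Lemmas B.1 and C.1 give sets $W_k$ with $\mathbb E\operatorname{dist}(\bar t_k,W_k)^2\le2C_0$. By (R1) and (6),

$$\tilde{\mathbb E}\operatorname{dist}(t_k,W_k)\le2\sqrt{C_0}+1\le3\sqrt{C_0}.$$

Apply Proposition D.1 with $a=3\sqrt{C_0}$. Each $s_k$ is constant by Lemma C.1, so $\operatorname{osc}t_k\le1/\theta$. This is (8) for $p\ge3$.

**Remark D.2.** Suppose instead that the $\Lambda_k$ are any finite-valued variables whose joint law is at most $c$ times the product of its marginals. Then (5) holds with $\chi=c$, and the proof of Lemma B.1 works with $\kappa=c$. Proposition D.1 with $a=\sqrt2$ gives $|\Sigma t|\le p/(2\theta)=e^{O(cp\log p)}$.

### D.2 Two features

Put $u=t_1$ and $v=-t_2$. Let $z\in(\min u,\max u)$ be a value of neither, and put $\psi=1\{u>z\}-1\{v>z\}$. By Lemma C.1, $\pi=\tilde{\mathbb P}(\psi\ne0)$ is positive. Testing (7) against $\psi$ gives

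$$\tilde{\mathbb E}\big[|u-v|\,1\{\psi\ne0\}\big]=\tilde{\mathbb E}[F\psi]\le\pi. \tag{9}$$

When $\psi\ne0$, the level $z$ lies between $u$ and $v$. By Markov's inequality, the event $V=\{|u-z|\le2\}$ therefore has probability at least $\pi/2$. On $V$, (7) gives $|P_1v-z|\le3$.

Suppose $\tilde{\mathbb P}(|v-z|\le16)\le1/(2\chi)$. Then (5) gives $P_1|v-z|\ge8$. On $V$, both $P_1(v-z)_+$ and $P_1(z-v)_+$ are then at least $5/2$. The integrand in (9) dominates $(v-z)_+$ when $u<z$ and $(z-v)_+$ when $u>z$. So the left side of (9) is at least $5\pi/4$, a contradiction.

Thus $\tilde{\mathbb P}(|v-z|\le16)>1/(2\chi)$ for almost every $z\in(\min u,\max u)$. This probability integrates to 32 over $z\in\mathbb R$, so $\operatorname{osc}u\le64\chi$. The same holds for $v$ by symmetry.

### D.3 Proof of Theorem 4.4

Applying (8) to responses with $\|y\|_\infty\le1$ gives $\|r_k(x)\|_1\le\Gamma$.

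For the bias, let $t$ be the fit to the noiseless response, and let $t_k^0=S_kf_k^c$. Then $|t_k^0-f_k^c|\le\ell L/m$ on all of $[0,1]$. By linearity, $t-t^0$ is the fit to $F=\sum_k(f_k^c-t_k^0)$, and $|F|\le p\ell L/m$. So (8) gives $|t_k-t_k^0|\le\Gamma p\ell L/m$. Average over the trees. ∎

## E Limiting Distribution

We prove Theorem 4.5. Write $r=r_k(x)$.

**Upper bounds.** Lemma C.1 gives $|r^\top y|\le\sqrt{C_1m}\,\|y\|_n$ for every $y$. Hence $\|r\|_2^2\le C_1m/n$. Now let $t$ be the fit to the $i$th unit vector. Then

$$\|\Sigma t\|_*^2=\frac1n\Sigma\bar t(x_i)\le\frac pn\sqrt{C_1m}\,\|\Sigma t\|_* .$$

Therefore $|r_i|=|\bar t_k(x)|\le\sqrt{C_1m}\,\|\Sigma t\|_*\le pC_1m/n$.

**Lower bound.** Let $R=4(1+p\Gamma)\ell$ and $h(u)=(1-m|u-x|/R)_+$. This function is $(m/R)$-Lipschitz. By Theorem 4.4, the signal $h(X_k)$ is fitted with bias at most $\frac14$. By (R1), $\mathbb P_n(h\ne0)\le6c_2R/m$, which is at most $\frac14$ for $m\ge C$. Hence $\sum_ir_ih(x_{ik})\ge\frac12$. Cauchy–Schwarz gives $\|r\|_2^2\ge m/(24c_2Rn)$.

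**Normality.** We have

$$\hat f_k(x)-f_k(x)=r^\top\epsilon+\operatorname{bias}_k(x)-\mathbb P_nf_k .$$

Condition on the covariates. By the Berry–Esseen theorem, $r^\top\epsilon/(\sigma\|r\|_2)$ is within $C\|r\|_\infty/\|r\|_2\le C\sqrt{m/n}$ of the standard normal law in Kolmogorov distance. The remaining terms shift it by at most $C\sqrt{n/m}\,(m^{-1}+|\mathbb P_nf_k|)$.

Now average over the covariates, using $\mathbb E|\mathbb P_nf_k|\le L/\sqrt n$ and Lemma 4.2. The total error is at most

$$C\Big(\sqrt{m/n}+\sqrt{n/m^3}+m^{-1/2}+n^{-1}\Big)\le C\sqrt{n/m^3},$$

because $m\le\sqrt n$. ∎

The conditional bias and variance bounds hold at every sample point. So $\|\Sigma\hat f-\Sigma f^c\|_n\to0$ in probability, uniformly over Assumption 2.1, and $\hat\sigma\to\sigma$ in the same sense.

## F Lower Bounds

Take $m$ so that every class in Section 6 is a union of bins. Then $\mu$ is constant on products of bins, and every bin has frequency at most $2/m$.

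### F.1 Proof of Theorem 4.6

**Removing jumps.** We first use signals with finitely many jumps, all at bin boundaries, and then make them Lipschitz. Let $q(u)=\frac32u^2-u$. It satisfies $q(0)=0$, $q(1)=\frac12$, $\int_0^1q=0$ and $|q'|\le2$ on $[0,1]$.

At a jump of size $\Delta$ at $z$, add $\Delta q(1-m|x-z|)$ on the bin to the left and subtract it on the bin to the right. This removes the jump and adds slope at most $2m|\Delta|$. For large $m$, different jumps use different bins.

Given all bin memberships, the resulting changes in the responses are independent and bounded, with mean zero. The weights $r_k(x)$ depend only on the memberships. By Theorem 4.5, the fit changes by $O_P(\sqrt{m/n})=o_P(1)$ at any point determined by the memberships.

**Part (a).** Use the block design with $h_1(x)=\nu x-e_1(x)$ and $h_2=-h_1$. Almost surely $\Sigma h=\nu X_1-\nu X_2$. Apply Theorem 4.4 to these linear components. The noiseless fit then has $\hat h_1(1)-\hat h_1(0)=\nu+o(1)$, whereas $h_1(1)-h_1(0)=1$.

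After the jumps are removed, the components are $3m$-Lipschitz for large $m$. Multiply them by $L/(3m)$ and center them. At $x=0$ or $x=1$, the absolute bias is at least $(\nu-1-o_P(1))L/(6m)$. This proves (a).

**Part (b).** Use the doubling design. Let $C_\nu$ denote constants that may depend on $\nu,p,\ell,\tau$, but not on $M,m,n$. We claim that every tuple $d$ admits reals $s,a_1,\dots,a_p$ with

$$\sum_k\|d_k-se_k-a_k\|_{L^2[0,1]}^2\le C_\nu\,\mathbb E(\Sigma d)^2. \tag{10}$$

Let $\phi_k$ be the class averages of $d_k$. By conditional independence,

$$\mathbb E(\Sigma d)^2=\mathbb E(\Sigma\phi)^2+\sum_k\|d_k-\phi_k\|_{L^2}^2 .$$

The first term is a finite-dimensional quadratic form that depends only on the label law. It therefore suffices to find its null space.

Suppose $\Sigma\phi=0$. The triple $(0,0,0)$ lets us shift by constants so that $\phi_k(0)=0$. The permutations of $(a,-a,0)$ then show that $\phi_1=\phi_2=\phi_3$ is odd. The triples $(a,a,-2a)$ give $\phi_1(2a)=2\phi_1(a)$. So $\phi$ is a multiple of $e$, which proves (10).

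Let $h=(-e_11_I,0,\dots,0)$ and $g=h+e$. These give the same noiseless response; call its fitted components $\hat h$. Each $g_k$ has at most $2\nu$ jumps. So $g_k-S_kg_k$ is bounded by $2^\nu$ and vanishes outside a fixed set of at most $4\nu\ell$ bins.

As in Appendix D.3, $(\hat h_k-K_kg_k^c)_k$ is the tree average of the fit to $F=\sum_k(g_k-S_kg_k)$. Here $\|F\|_*^2\le C_\nu/m$, so this tuple has $Q\le C_\nu/m$ by Lemma C.1. The tuple $(K_kg_k^c-g_k^c)_k$ also has $Q\le C_\nu/m$, since it is bounded and supported on boundedly many bins. Thus

$$Q(d)\le C_\nu/m\qquad\text{for }d=\hat h-g^c .$$

In particular $\mathcal D(d_1)\le C_\nu$. Every bin function satisfies $\mathcal D(\cdot)\le4m\|\cdot\|_{L^2}^2$, so (10) gives $\mathcal D(d_1-se_1)\le C_\nu$ as well. Hence

$$4Ms^2\le s^2\mathcal D(e_1)\le C_\nu .$$

Fix $M$ so large that this forces $|s|\le\frac14$. By (10), $\hat h_2$ is within $o(1)$ in $L^2$ of $(1+s)e_2$ plus a constant. Comparing the classes $\pm2^{\nu-1}$ gives $\operatorname{osc}\hat h_2\ge\frac34\,2^\nu-o(1)$, although $h_2=0$.

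After its jumps are removed, $h_1$ is $4m$-Lipschitz. Multiplying by $L/(4m)$ gives $\|\operatorname{bias}_2\|_\infty\ge(\frac3{32}2^\nu-o_P(1))L/m$. This proves (b). ∎

### F.2 Proof of Theorem 4.7

By linearity, $g_b$ is the noiseless run of (2). Put $d_{b,1}=g_{b,1}-f_1^c$ and $d_{b,2}=g_{b,2}$. Then

$$\begin{aligned}d_{b,1}&=(1-\alpha_b)d_{b-1,1}+\alpha_b\big[(S_{b,1}-I)f_1^c-S_{b,1}d_{b-1,2}\big],\\ d_{b,2}&=(1-\alpha_b)d_{b-1,2}-\alpha_bS_{b,2}d_{b-1,1}.\end{aligned}$$

Smoothers do not increase the sup-norm. So $\max_k\|d_{b,k}\|_\infty\le1+(\ell/m)\sum_{j\le b}\alpha_j\le2$ for $b\le B$.

Let $e_i=-1$ on the lower block and $e_i=1$ on the upper block. This vector is a function of either feature. At most one leaf of a tree straddles $\frac12$, so $\mathbb P_n|(S_{b,k}-I)e|\le4\ell/m$.

Put $\Delta_b=\langle e,d_{b,1}-d_{b,2}\rangle_n$. Since smoothers are symmetric,

$$\Delta_b-\Delta_{b-1}=\alpha_b\Big[\langle(S_{b,1}-I)e,\ f_1^c-d_{b-1,2}\rangle_n+\langle(S_{b,2}-I)e,\ d_{b-1,1}\rangle_n\Big].$$

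The right side is at most $20\ell\alpha_b/m$ in absolute value, so $|\Delta_B-\Delta_0|\le\frac1{10}$. Also $\Delta_0=-\langle e,f_1^c\rangle_n\to-\frac14$ in probability. With probability tending to one,

$$\|d_{B,1}\|_n+\|d_{B,2}\|_n\ge|\Delta_B|\ge\tfrac18 .\qquad∎$$
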